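# Forgetting and coordination in infinite team Markov games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate biased adaptive play (ABAP) coordinates a team over a continuous state-space by consulting past plays at nearby states. We ask how much of that past it can forget. Suppose that at time $t$ the agents keep their last $L(t)$ plays, and that the state-space has dimension $p$. We show that the critical storage is of order $t/(\log\log t)^{1/p}$. Above this order, ABAP coordinates with probability 1 in every regular game. Below it, two agents who consult a large but fixed number of neighbors can miscoordinate with probability $1-\varepsilon$ at every time. In particular, a single game defeats all large windows of fixed length. When the optimal actions do not depend on the state, there is a second threshold, of order $\log t$, below which coordination returns.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

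**General Terms:** Algorithms, Theory

**Keywords:** Team Markov games, biased adaptive play, bounded memory

## 1. INTRODUCTION

A team with several optimal joint actions needs a convention to select one. Young [15] showed that conventions emerge when agents respond to samples of their recent past. Wang and Sandholm [13] added a bias that makes the convention optimal in finite team Markov games. Melo and Ribeiro [10, 11] extended this method to continuous state-spaces by replacing the most recent plays with the nearest ones. Their algorithm, ABAP, stores the entire history, but they suggest that a sufficiently large history of fixed size would cost nothing in performance [10, Section 6].

We examine that suggestion for the storage rule of adaptive play itself, which discards the oldest plays first. For this rule it fails, and we determine up to a constant factor how long the window must be. Even a window of length $t/\log t$ is too short. Performance is also not monotone in storage: in some games a very short window and a very long one both succeed, while an intermediate one fails.

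The closest probabilistic model is Poissonian coloring, in which each random point takes the color of its nearest predecessor [1, 12]. Basdevant, Blanc, Curien and Singh [2] show that monochromatic balls form with positive probability at every scale and then resist invasion. Our positive result follows that outline. Dasgupta and So [4] prove consistency of the nearest neighbor rule when the labels are supplied externally. These models never discard a point. Liu, Kelly and Tsang [9] study forgetting in a different coordination game by simulation. We know of no earlier storage threshold for ABAP.

Our negative result constructs games in which disagreement spreads like an infection. Its analysis borrows long-range block constructions [3], compactly supported subsolutions [14] and Lipschitz percolation [5]. The logarithms have the same origin as in the contact process on finite sets [6] and percolation in logarithmic wedges [8].

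Sections 2 and 3 describe the algorithm and the games. Section 4 states the positive results and Section 5 the matching negative ones. Section 6 discusses their scope, and the Appendix contains the proofs.

## 2. BIASED ADAPTIVE PLAY

Consider $N$ players with a finite set $\mathcal A$ of joint actions, some of which are optimal. As in [10, 13], best responses refer to the *virtual game*, which pays 1 for an optimal joint action and 0 otherwise.

Given $m$ past plays, each player $k$ draws $K$ of them uniformly without replacement and acts as follows.

1. If the other players' actions $a_{-k}$ are the same throughout the sample, and some sampled joint action is optimal, player $k$ *copies* its own action from the most recent optimal one.
2. Otherwise it chooses uniformly among its best responses to the empirical distribution of $a_{-k}$ in the sample.

The players randomize independently. The standard parameter condition is $m\ge K(N+2)$. Our positive results need only $m\ge3K$.

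## 3. MARKOV MODELS

The state-space is $\mathcal X=[0,1]^p$. Neighbors and balls $B(x,\rho)$ are defined by an arbitrary norm $\|\cdot\|$, whose unit ball has volume $v$. We write $|\cdot|$ for the Euclidean norm.

The *play* at time $t=1,2,\dots$ is the state-action pair $(X(t),A(t))$, and $\mathcal F_t$ is the history through time $t$. The agents know the optimal Q-function, and hence the sets $\mathbf{opt}(x)=\arg\max_aQ^*(x,a)$. A game is *regular* if:

- given $\mathcal F_{t-1}$, the state $X(t)$ has a density between two constants $0<\lambda\le\Lambda<\infty$;
- almost every state has a neighborhood on which $\mathbf{opt}$ is constant.

The transitions may depend on the actions. The second condition is the one used in the proof in [10]. We assume it directly because it does not follow from continuity of $Q^*$: two actions may tie exactly on a Cantor set of positive measure. A regular game is *flat* if $\mathbf{opt}$ is constant on $\mathcal X$.

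## 4. APPROXIMATE BAP WITH A WINDOW

A *window* is a nondecreasing function $L:[1,\infty)\to[m,\infty)$ such that $L(t)/t$ is nonincreasing. The play at time $s$ is *stored* at time $t$ if $t-L(t)\le s<t$. A discarded play is never stored again. Constant windows are allowed, and $L(t)=mt$ gives the original algorithm.

The *neighbors* of $y$ at time $t$ are the $m$ stored plays whose states are closest to $y$, with ties resolved in favor of recent plays. For $t>m$, the players apply the rule of Section 2 to the neighbors of $X(t)$, with optimal set $\mathbf{opt}(X(t))$. For $t\le m$ they act uniformly at random. Let
$$\pi_t=\mathbb P\big[A(t)\in\mathbf{opt}(X(t))\big].$$
A state *settles* if it has a neighborhood, and a joint action $a^*$ optimal throughout it, such that from some time on all neighbors of all states in that neighborhood carry $a^*$.

A heuristic locates the threshold. Stored states are about $L^{-1/p}$ apart, and disagreement can advance a few spacings each time the memory is renewed. There are about $g=t/L$ renewals while $t$ doubles. To outlast this erosion until the spacing shrinks, a convention needs a patch with a radius of about $g$ spacings. Such a patch arises by chance with probability $e^{-\Theta(g^p)}$, and there are about $\log t$ doublings in which to try. This suggests $g^p\asymp\log\log t$.

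**THEOREM 1.** *Let $m\ge3K$. There is a constant $C$, depending only on $p,\|\cdot\|,N,m,\lambda,\Lambda$, such that the following holds in every regular game. If*
$$L(t)\ge\frac{Ct}{(\log\log t)^{1/p}}$$
*for all large $t$, then with probability 1 (w.p.1) almost every state settles, and $\pi_t\to1$.*

PROOF. Given in Appendix A. □

A very short window can also succeed, because the whole memory then becomes unanimous by chance.

**THEOREM 2.** *Let $m\ge3K$. There is $c>0$, depending on the same quantities, such that the following holds in every flat game. If $L(t)\le c\log t$ for all large $t$, then w.p.1 the team eventually plays one optimal joint action forever.*

PROOF. Given in Appendix A. □

## 5. TWO EXAMPLES

Let $q$ be a prime. Two players choose vectors $a_1,a_2\in\mathbb F_q^{2K+1}$. The states are independent and uniform on $\mathcal X$, whatever the players do. The reward at state $x$ is 1 if $a_1\cdot a_2=\tau(x)$ and 0 otherwise, so the optimal joint actions are exactly those with reward 1.

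- In the *orthogonality game*, $\tau\equiv0$.
- In the *striped game* with $J\le q$ types, $\tau(x)=\lfloor1/|x_1-\tfrac12|\rfloor\bmod J$. We put $\tau=0$ on the hyperplane $H=\{x_1=\frac12\}$.

Both games are regular, and the first is flat. In both, a player who samples two different opposing actions chooses among many best responses. It usually introduces a new action, which later unsettles the other player.

**THEOREM 3.** *For every $\varepsilon>0$ there is $m_0=m_0(p,\|\cdot\|,\varepsilon)$ with the following property. For each $m\ge m_0$ there are $J$ and $C$ such that, whenever $2\le K\le m$ and*
$$L(t)\le\frac{t}{(\log\log t)^{1/p}}$$
*for all large $t$:*

*(a) If $L(t)\ge C$ for all large $t$, then for all sufficiently large $q$ the striped game has $\pi_t\le\varepsilon$ for every $t$.*

*(b) If $L(t)\ge C\log t$ for all large $t$, the same holds for the orthogonality game.*

*(c) For every prime $q\ge J$ and every constant window $L\ge C$, the striped game has $\limsup_t\pi_t\le\varepsilon$.*

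PROOF. Given in Appendix B. □

In (a) and (b), the required size of $q$ may depend on the window. The constants in Theorems 1 and 2 do not depend on the number of actions. Both theorems are therefore sharp up to constant factors when $K\ge2$ and $m$ is large. The following consequence is immediate.

**COROLLARY 4.** *Let $K\ge2$, let $m\ge3K$ be sufficiently large, and let $L(t)=t/(\log\log t)^\alpha$ for large $t$, with $\alpha\ge0$. Then $\pi_t\to1$ in every regular game if and only if $\alpha<1/p$.*

## 6. DISCUSSION

**Which plays to keep:** Suppose that the agents keep their first $T$ plays and then stop recording, as in the experiments of [10]. Their probability of error at any later time is at most $\Lambda$ times the expected volume of states whose neighbors do not all carry one optimal action. By Theorem 1 with full storage, this tends to 0 as $T\to\infty$. In the striped game, then, keeping the *first* $T$ plays is nearly perfect, while keeping the *last* $T$ earns at most a fraction $\varepsilon$ of the optimal long-run reward.

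**Scope:** Theorem 3 is a worst-case statement, and it uses large action sets. It does not cover $K=1$ or $m<m_0$. Theorem 1 allows controlled transitions, but its density bounds are stronger than the Harris recurrence assumed in [10]. We do not identify the best constants at either threshold.

## APPENDIX

## A. PROOFS OF THEOREMS 1 AND 2

Constants in this appendix depend only on $p,\|\cdot\|,N,m,\lambda,\Lambda$. We use the conditional Borel–Cantelli lemma and Lévy's zero-one law [7].

### A.1 Agreement in an isolated ball

The first lemma adapts the sampling argument of [15]. Put $\theta=2^{-mN}$.

**LEMMA 5.** *Let $U=B(x,\rho)$ and $V=B(x,4\rho)$, with $\mathbf{opt}$ constant on $U$. Consider a sequence of visits to $U$ after time $m$. Suppose that at the $i$th visit, the stored plays in $V$ all belong to this sequence and include its last $\min(i-1,m)$ members. Then one can prescribe joint actions so that all visits after the first $2K$ carry one optimal action $a^*$. Each prescription is followed with conditional probability at least $\theta$, except for $2K$ of them, where the bound is $\theta/|\mathcal A|$.*

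PROOF. Seen from a point of $U$, plays in $U$ are closer than plays outside $V$. Any specified choice of samples has probability at least $\theta$. Given the samples, any possible joint action has probability at least $1/|\mathcal A|$.

Leave the first $K$ visits free. At the next $K$, let everyone sample the first $K$ and produce the same joint action $a'$ each time. At the following $K$, distinguish three cases.

- If $a'$ is optimal, everyone samples its $K$ occurrences and copies it.
- If not, but some player can make it optimal by deviating, that player samples the occurrences of $a'$ and makes a fixed such deviation. The others sample the first $K$ visits and repeat their parts of $a'$.
- Otherwise everyone samples the occurrences of $a'$. All actions are then best responses, and we prescribe a fixed optimal joint action.

This gives $K$ occurrences of an optimal $a^*$. Each later visit has at least $3K$ earlier visits among its neighbors, and at most $2K$ of them differ from $a^*$. Let everyone sample $K$ occurrences of $a^*$. □

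PROOF OF THEOREM 2. Fix such balls $U\subset V\subset\mathcal X$ with $\operatorname{vol}V\le\frac12$. For large $T=2^i$, put $\ell=\lceil L(2T)\rceil$ and place $\lfloor T/(3\ell)\rfloor$ disjoint trials of length $3\ell$ in $[T,2T)$.

A trial succeeds if its first $\ell$ states lie outside $V$, its other states lie in $U$, and the prescriptions of Lemma 5 are followed. Its conditional probability of success is at least $|\mathcal A|^{-2K}e^{-C_0\ell}$ for a constant $C_0$. For $c=1/(2C_0)$ these bounds have infinite sum, so w.p.1 some trial succeeds. All stored plays then carry $a^*$, and so do all later plays. □

### A.2 The speed of invasion

We turn to Theorem 1. Replacing $L(t)$ by $\min(L(t),t)$ for $t\ge m$ does not change the process, so assume $L(t)\le t$ there.

A *trail* is a polygonal line $y_0,y_1,\dots$ with times $t_0>t_1>\cdots$, such that $y_{i+1}=X(t_{i+1})$ and the play at time $t_{i+1}$ is a neighbor of $y_i$ at time $t_i$. The segment $[y_i,y_{i+1}]$ has *label* $t_i$ and *far end* $y_{i+1}$. An *$\ell$-cell* is a cube of the grid of side $\sigma=b\ell^{-1/p}$, where $b\ge1$ is a constant chosen next.

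**LEMMA 6.** *There are constants $b,C_1$ with the following property. Let $T'\ge T>m$ be integers, $6\le\ell\le L(T')$, $h=\lfloor\ell/2\rfloor$ and $u\ge T'/\ell$, and let $U\subset\mathcal X$ be a ball. Suppose either that $T'-h\ge T$, or that $T'=T$ and every $\ell$-cell in $U$ received at least $m$ plays during $[T-h,T)$.*

*Consider pieces of trails that have all labels in $[T',2T')$ and meet only $\ell$-cells contained in $U$. Given $\mathcal F_{T-1}$, the probability that some such piece has endpoints at least $C_1u\ell^{-1/p}$ apart is at most $2\ell\operatorname{vol}(U)e^{-u}$.*

PROOF. Cut time into slices of length $h$, one of which starts at $T'$. At most $4u$ slices meet $[T',2T')$, and throughout each of them the preceding slice is stored. Call a cell *sparse* for a slice if it received fewer than $m$ plays in the preceding slice.

Take $n$ distinct cells in $U$, each with a slice, and let $Z$ be the total number of plays they received in the respective preceding slices. If those plays occur at or after $T$, successive conditioning gives
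$$\mathbb E[e^{-Z}\mid\mathcal F_{T-1}]\le e^{-(1-1/e)\lambda nh\sigma^p}\le e^{-\lambda nb^p/6}.$$
So all $n$ are sparse with probability at most $\omega^n$, where $\omega=e^{m-\lambda b^p/6}$. This bound also covers the first slice when $T'=T$, since no cell is sparse for it.

For a segment $[y,y']$ of a trail, the open ball about $y$ of radius $\|y-y'\|$ contains fewer than $m$ stored plays. Let $D\sigma$ be the diameter of a cell. Every cell met by the segment either lies within $D\sigma$ of $y'$, or lies inside that ball and is sparse.

List the cells met by the piece, erase loops, and keep the first $n=\lceil C_2u\rceil$. Here $C_2\ge4$ is chosen below, and $C_1$ is then chosen so that there are at least $n$ cells. We obtain a self-avoiding path of touching cells with nonincreasing labels. There are at most $\ell\operatorname{vol}(U)3^{pn}$ possible paths. For each, one of two events must occur.

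*At least $n/2$ cells are sparse for the slices of their labels.* There are at most $2^n$ choices of these cells, and at most $2^{n+4u}\le4^n$ monotone choices of slices. The probability is at most $8^n\omega^{n/2}$, which is at most $(3^pe)^{-n}$ for large $b$.

*At least $n/2$ cells lie within $D\sigma$ of the far ends of their segments.* For a constant $D'$, a point is this close to at most $D'$ cells, and the points this close to a cell have volume at most $D'\sigma^p$. Discard the last far end, whose time may precede $T'$. For large $C_2$, there remain $n'=\lceil n/(4D')\rceil$ plays at decreasing times in $[T',2T')$, near specified cells of the path. The probability is at most
$$2^n\binom{T'}{n'}(\Lambda D'\sigma^p)^{n'}\le2^n\left(\frac{e\Lambda D'b^pu}{n'}\right)^{n'}\le(3^pe)^{-n}$$
for large $C_2$. Summing over paths proves the lemma. □

### A.3 Seeds

Put $G(t)=(\log\log t)^{1/p}/C$, so that $t/G(t)\le L(t)\le t$ for large $t$. Fix an interior state $x$ near which $\mathbf{opt}$ is constant. For a large integer $T$, write
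$$G=G(T),\quad\ell_0=L(T)/2,\quad h=\lfloor\ell_0/2\rfloor,\quad\rho=C_3G\ell_0^{-1/p}.$$
Let $U=B(x,\rho)$ and $V=B(x,4\rho)$. These balls shrink to $x$ as $T\to\infty$.

Call $x$ *seeded at $T$* if all plays in $U$ stored at time $T$ carry one optimal action $a^*$, and every $\ell_0$-cell in $U$ received at least $m$ plays during $[T-h,T)$.

**LEMMA 7.** *For a suitable $C_3$ independent of $C$, and all large $T$, we have $\mathbb P[x\text{ settles}\mid\mathcal F_{T-1}]\ge\frac12$ whenever $x$ is seeded at $T$.*

PROOF. Let $\nu=1/(2p+2)$, and for $j\ge0$ put
$$w_j=\frac{2^jT}{GL(T)},\qquad\ell_j=\ell_0\max(1,w_j^{1-\nu}),\qquad u_j=2G\min(w_j^{1/2},w_j^\nu).$$
Note that $2^j/G\le w_j\le2^j$.

We have $\ell_j\le L(2^jT)$. This is clear if $w_j\le1$. Otherwise, for large $T$ and uniformly in $j$, we have $G(2^jT)\le G(w_jT^2)\le2Gw_j^\nu$. Hence $L(2^jT)\ge2^jT/G(2^jT)\ge\ell_j$.

Direct substitution also gives
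$$u_j\ge2^jT/\ell_j,\qquad u_j\ge(2^jG)^\nu,\qquad u_j\ell_j^{-1/p}=2G\ell_0^{-1/p}\min\big(w_j^{1/2},w_j^{-1/(2p)}\big).$$
Since $w_{j+1}=2w_j$, we can choose $C_3$ so that $\sum_jC_1u_j\ell_j^{-1/p}<\rho/2$.

Apply Lemma 6 with $(T',\ell,u)=(2^jT,\ell_j,u_j)$ for every $j$. The exceptional events have total probability at most
$$\sum_jO(2^jG^p)\exp\big(-(2^jG)^\nu\big),$$
which tends to 0 as $T\to\infty$.

Suppose that some $y\in B(x,\rho/4)$ has a neighbor not carrying $a^*$ at a time $t\ge T$. A stored play in $U$ that does not carry $a^*$ was made at or after $T$, and it must itself have had a neighbor not carrying $a^*$. Tracing back gives a trail that leaves $U$. Stop it at distance $3\rho/4$ from $x$. Its labels are at least $T$, and for large $T$ it meets only cells contained in $U$.

The endpoints of this trail are at least $\rho/2$ apart. Splitting it according to the intervals $[2^jT,2^{j+1}T)$ shows that an exceptional event occurs. Outside those events, $x$ settles. □

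**LEMMA 8.** *If $C$ is large, then w.p.1 $x$ is seeded at infinitely many of the times $T_i=2^{i^2}$.*

PROOF. Let $T=T_i$. We have $\operatorname{vol}V=O(G^p/L(T))=O(G^{p+1}/T)$. The probability that a play before $T_{i-1}$ lies in $V$ is at most $\Lambda T_{i-1}\operatorname{vol}V$, which is summable in $i$. So w.p.1 there is no such play for all large $i$. Condition on a history before $T_{i-1}$ with no such play.

There are $n=O(G^p)$ $\ell_0$-cells in $U$, and $1\le mn\le h/2$ for large $T$. Assign $m$ times in $[T-h,T)$ to each cell, all distinct. This can be done in at least $(h/(2m))^{mn}$ ways. Require that:

- at each assigned time the state lies in the assigned cell;
- at every other time in $[\max(T_{i-1},T-2L(T)),T)$ it lies outside $V$;
- the prescriptions of Lemma 5 are followed at the assigned times.

Lemma 5 applies, because all earlier plays in $V$ have been discarded by time $T-h$, while the assigned plays remain stored through time $T$. These requirements make $x$ seeded at $T$.

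Different assignments give disjoint events. Since $h\sigma^p\ge b^p/3$, their total conditional probability is at least
$$|\mathcal A|^{-2K}\left(\frac{\lambda\theta h\sigma^p}{2m}\right)^{mn}(1-\Lambda\operatorname{vol}V)^{2L(T)}\ge|\mathcal A|^{-2K}e^{-C_4G^p},$$
with $C_4$ independent of $C$. Now $G^p\le2C^{-p}\log i$. For $C^p\ge2C_4$ the bound is at least $|\mathcal A|^{-2K}/i$, and the conditional Borel–Cantelli lemma applies. □

PROOF OF THEOREM 1. By Lemmas 7 and 8, w.p.1 the conditional probability that $x$ settles is at least $\frac12$ infinitely often. By Lévy's zero-one law, $x$ settles w.p.1. Fubini's theorem gives the first assertion.

Moreover, $1-\pi_t$ is at most $\Lambda$ times the expected volume of states whose neighbors at time $t$ do not all carry one optimal action. This tends to 0 by dominated convergence. □

## B. PROOF OF THEOREM 3

It suffices to take $\varepsilon\le\frac14$ and prove the bound $(2p+5)\varepsilon$. We choose constants in this order: $R,\delta,\eta$ in Lemma 10, then a small $\kappa$ with $1/\kappa$ an integer, then a large $m$, then $J=\lceil2\cdot4^pm/\kappa\rceil$, and finally a large $C$. We always take $q\ge J$. Constants in $O(\cdot)$ depend only on $p,\|\cdot\|,\varepsilon$.

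### B.1 Fresh actions and a spreading profile

Call a player *fresh* when it does not copy. This includes the times $t\le m$.

**LEMMA 9.** *Condition on the history, the current state and the samples. A fresh player chooses any given action with probability at most $1/q$. If both players are fresh, their joint action is optimal with probability at most $2/q$.*

PROOF. Let $E_k$ be the subspace orthogonal to all opposing actions sampled by player $k$. It has dimension at least $K+1$, and the player's best responses form a union of its cosets. This proves the first claim.

Given the chosen cosets, the two actions are independent and uniform on them. Since $\dim E_2^\perp\le K$, we have $a_1\in E_2^\perp$ with probability at most $1/q$. For every other $a_1$, the product $a_1\cdot a_2$ is uniform on $\mathbb F_q$. □

Let $f(u)=2u-u^2$ and $\varphi(z)=(1-\varepsilon)(1-|z|^2/R^2)_+$. A bar denotes averaging over the ball $B(z,1)$.

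**LEMMA 10.** *For large $R$ there are $\delta,\eta\in(0,\frac12)$ such that $f(\bar\varphi(z))\ge\varphi(z')+\eta$ whenever $|z'|\le R$ and $|z-z'|\le2\delta$.*

PROOF. By continuity and compactness, it suffices to show that $f(\bar\varphi(z))>\varphi(z)$ for $|z|\le R$. Let $w$ be uniform on $B(0,1)$, let $\Delta=\sup|w|^2$, and put $\psi(z)=(R^2-|z|^2)_+$. Symmetry of $w$ gives $\bar\psi\ge\psi-\Delta$.

If $\psi(z)\ge4\Delta$, then $\bar\psi(z)\ge\frac34\psi(z)$. Otherwise, for large $R$, we have $|z|\ge R/2$ and
$$\bar\psi(z)\ge\mathbb E(-2z\cdot w)_+-\Delta\ge4\Delta.$$
Thus $\bar\varphi>0$ and $\bar\varphi\ge\frac34\varphi$. This settles the case $\varphi\le\frac12$, because $f(3u/4)>u$ on $(0,\frac12]$. If $\varphi>\frac12$, then for large $R$
$$f(\bar\varphi)\ge f(\varphi)-2\Delta/R^2\ge\varphi+\varepsilon/2-2\Delta/R^2>\varphi.\qquad\square$$

### B.2 Generations

A window is continuous, and here $t-L(t)$ eventually increases to infinity. Choose a large $T_{-1}$ beyond which the assumed bounds on $L$ hold, and define $T_j$ by $T_j-L(T_j)=T_{j-1}$. *Generation* $j\ge0$ is the interval $[T_{j-1},T_j)$. For $j\ge1$, the plays stored during it belong to generations $j-1$ and $j$. Put
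$$L_j=L(T_j),\qquad g_j=T_j/L_j,\qquad r_j=\big(m/(vL_j)\big)^{1/p}.$$
The $g_j$ are nondecreasing, and $g_j^p\ge\log\log T_j$. The $r_j$ are nonincreasing, and uniformly small when $C$ is large. For large $T_{-1}$,
$$1\le\frac{r_j}{r_{j+1}}\le\frac{L_{j+1}}{L_j}\le\frac{T_{j+1}}{T_j}=\frac1{1-1/g_{j+1}}\le1+\frac2{g_j}\le1+\kappa.\tag{1}$$

A play of generation $j$ is *$k$-novel* if player $k$'s action differs from its action in every play then stored within distance $3r_j$.

Divide generation $j$ into slices of length $\kappa L_j$, and space into grid cells of side $\kappa r_j$. A *box* is the product of a slice and a cell contained in $\mathcal X$. Every box has volume $\mu=\kappa^{p+1}m/v$. We take $m$ large enough that $\kappa\mu\ge1$.

For a box, let $Z^0$ count its plays, and let $Z^k$ count its $k$-novel plays for $k=1,2$. Let $\hat Z^k$ be the sum over $t$ of the conditional probabilities, given $\mathcal F_{t-1}$, that play $t$ is counted by $Z^k$. Then $|\hat Z^0-\mu|\le1$ and $\hat Z^k\le2\mu$. The box is *typical* if $|Z^k-\hat Z^k|\le\kappa\mu$ for $k=0,1,2$.

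**LEMMA 11.** *Any $n$ distinct boxes are all atypical with probability at most $(6e^{-\kappa^2\mu/8})^n$.*

PROOF. For each box choose one of its three counts $Z$ and a number $\xi=\pm\kappa/4$. At most one chosen count increases at each time. By $1+u\le e^u$, the product over the boxes of $\exp(\xi Z-(e^\xi-1)\hat Z)$ is the final value of a supermartingale started at 1.

If $Z-\hat Z$ exceeds $\kappa\mu$ in the direction of $\xi$, the corresponding exponent is at least $|\xi|\kappa\mu-2\xi^2\mu=\kappa^2\mu/8$. Apply Markov's inequality and sum over the $6^n$ choices. □

A state $x$ is *occupied* in generation $j$ if every box of that generation, with cell center $y$, satisfies
$$Z^k\ge\mu\,\varphi\big((y-x)/r_j\big),\qquad k=1,2.\tag{2}$$
Put $R'=R+2+5\sqrt\Delta$. Let $j\ge1$, and let $x$ be at Euclidean distance at least $(R'+1)r_j$ from $\partial\mathcal X$. Call $(j,x)$ *good* if all boxes of generations $j-1,j,j+1$ whose cells come within Euclidean distance $R'r_j$ of $x$ are typical.

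Write $\pi_t(x)$ for the conditional probability of optimal play given $\mathcal F_{t-1}$ and $X(t)=x$. Then $\pi_t=\int_{\mathcal X}\mathbb E\pi_t(x)\,dx$.

**LEMMA 12.** *Let $(j,x)$ be good.*

*(i) If $x$ is occupied in generation $j$, then every $x'$ with $|x'-x|\le\delta r_{j+1}$ is occupied in generation $j+1$. Moreover, $\pi_t(x)\le2\varepsilon+2/q$ throughout generation $j+1$.*

*(ii) In the striped game, if $x\in H$, then $x$ is occupied in generation $j$.*

PROOF. All estimates below hold pathwise on the good event. Take $t$ in generation $i\in\{j,j+1\}$, a state $y$ with $|y-x|\le(R+2)r_i$, and $\rho\in[\frac12,4]$.

By (1), the cylinder $[t-L(t),t)\times B(y,\rho r_i)$ has volume $m(\rho^p+O(\kappa))$. The boxes that it meets but does not contain have total volume $O(\kappa m)$, and each box that it meets holds $\mu(1+O(\kappa))$ plays. So the cylinder contains $m(\rho^p+O(\kappa))$ plays. It follows that:

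- the neighbors of $y$ include all stored plays within $(1-O(\kappa))r_i$ of $y$, and they all lie within $(1+O(\kappa))r_i$;
- at most $4^pm$ stored plays lie within $3r_i$, so by Lemma 9 a fresh player $k$ makes a $k$-novel play with probability at least $1-\kappa$.

(i) We prove (2) for all the centers $x'$, including $x$, by induction over the slices of generation $j+1$. Take $t$ in the current slice, and put $z=(y-x)/r_{j+1}$. Sum (2), with center $x$, over the boxes contained in the inner cylinder. These belong to earlier slices. By (1) and the Lipschitz continuity of $\varphi$, at least $m(\bar\varphi(z)-O(\kappa))$ neighbors of $y$ are $k$-novel.

Player $k$'s actions in these plays are pairwise distinct. Indeed, any two of the plays are within $3r_{j+1}$ of each other, and the earlier was stored when the later was made.

Suppose that player $k$ uses $d$ distinct actions among the neighbors, with multiplicities $n_1,\dots,n_d$. The first two plays sampled by the other player show the same one with probability
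$$\frac{\sum_ln_l(n_l-1)}{m(m-1)}\le\frac{(m-d+1)(m-d)}{m(m-1)}\le\Big(1-\frac{d-1}m\Big)^2.$$
A player who samples two different opposing actions is fresh. So each player is fresh with probability at least $f(\bar\varphi(z))-O(\kappa)$, and a bound of the same form holds for novelty.

Consider a box of the current slice whose cell center is $x'+r_{j+1}z'$. If $|z'|>R$, then (2) is trivial. Otherwise every $y$ in its cell has $|z-z'|\le\delta+\kappa\sqrt p\le2\delta$. Lemma 10 and typicality give
$$Z^k\ge\hat Z^k-\kappa\mu\ge\mu\big(\varphi(z')+\eta-O(\kappa)\big)\ge\mu\varphi(z')$$
for small $\kappa$. This completes the induction.

At $y=x$, each player is fresh with probability at least $\varphi(0)=1-\varepsilon$. Lemma 9 gives the bound on $\pi_t(x)$.

(ii) Fix a box of generation $j$ for which (2) is nontrivial, and a time in its slice. All neighbors of all states in its cell lie among the at most $4^pm$ stored plays within $3r_j$ of its center. Each of these plays is optimal for at most one value of $\tau$.

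The stripes meeting the cell have width $O(r_j^2)$, and their widths are monotone on each side of $H$. Each value of $\tau$ therefore fills a fraction at most $1/J+O(r_j/\kappa)$ of the cell. For large $C$ this is at most $2/J$.

By the choice of $J$, outside a fraction $\kappa$ of the cell no neighbor is optimal, so both players are fresh. Hence $Z^k\ge\mu(1-O(\kappa))\ge\mu(1-\varepsilon)$, which implies (2). □

### B.3 A path of good sites

The next lemma is the argument of [5], which needs only the stated product bound.

**LEMMA 13.** *Let the sites $(j,i)$, with $j_0\le j\le n$ and $i\ge0$, be randomly open or closed. Suppose that every finite set $S$ of sites is entirely closed with probability at most $\omega^{|S|}$, where $\omega\le1/16$. Then there is a random function $F$ such that w.p.1 every $(j,F(j))$ is open and $|F(j+1)-F(j)|\le1$, and such that $\mathbb P[F(j)\ge h]\le4(2\omega)^h$ for all integers $h\ge0$.*

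PROOF. Consider walks that start at any site of height $i=0$. A walk may step from a closed site $(j,i)$ to $(j,i+1)$, and from any site $(j,i)$ to a site $(j\pm1,i-1)$.

A self-avoiding walk to $(j,h)$ with $d$ downward steps uses $h+d$ distinct closed sites. There are at most $2^{h+3d}$ candidate walks. Summing over $d$, the site $(j,h)$ is reachable with probability at most $2(2\omega)^h$.

Let $F(j)$ be the greatest reachable height at $j$. The tail bound follows by summing over heights. Maximality gives the other two properties. □

Choose distinct points $z_0=0,z_1,z_2,\dots$ of $\mathbb Z^p$ such that
$$|z_{i+1}-z_i|\le\sqrt p,\qquad|z_i|\le5\sqrt p\,i^{1/p}.$$
To obtain them, place lattice cubes with $1,3,9,\dots$ points per side consecutively along the diagonal. Traverse each one row by row, in alternating directions, from a corner to the opposite corner.

Fix $x\in[\varepsilon,1-\varepsilon]^p$ and a time $t$ in generation $n+1$, with $n\ge1$. Put $\delta'=\delta/(12\sqrt p)$. We define base points $c_j$ backward from $c_n=x$.

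- In the orthogonality game, take $c_j=x$ for all $j$, and $j_0=1$.
- In the striped game, obtain $c_{j-1}$ by moving $c_j$ a Euclidean distance $\delta'r_j$ straight toward $H$, or less if it reaches $H$. Stop on reaching $H$ or the index 1, and call the final index $j_0$.

For $j_0\le j\le n$, put
$$W_j=\big\lfloor\tfrac12\log(j-j_0+1)\big\rfloor,\qquad x_{j,i}=c_j+\delta'r_jz_i\quad(0\le i\le W_j).$$

*These points stay inside the cube.* We have $|x_{j,i}-c_j|\le r_jW_j^{1/p}$. In the orthogonality game, $j\le T_j$ and $L_j\ge C\log T_j$ give $r_j^pW_j\le m/(vC)$. In the striped game, $j-j_0\le1+1/(\delta'r_j)$. In both cases a large $C$ ensures $r_j(W_j^{1/p}+R'+1)\le\varepsilon$, so goodness of $(j,x_{j,i})$ is defined.

*Adjacent points are close.* Since $T_i/T_{i-1}\ge e^{1/g_i}$ and the $g_i$ are nondecreasing, $j\le g_j\log T_j$. The upper bound on the window then gives
$$W_j\le\tfrac12(\log g_j+\log\log T_j)\le g_j^p.$$
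Thus $|z_i|\le5\sqrt p\,g_j$ for $i\le W_j$, while (1) gives $r_j-r_{j+1}\le2r_{j+1}/g_j$. Whenever $|i-i'|\le1$, it follows that
$$|x_{j+1,i'}-x_{j,i}|\le\delta'r_{j+1}\big(1+\sqrt p+10\sqrt p\big)\le\delta r_{j+1}.\tag{3}$$

*A good path is likely.* Declare $(j,i)$ closed if $i\le W_j$ and $(j,x_{j,i})$ is not good. For fixed $j$, the points $x_{j,i}$ are $\delta'r_j$-separated. So each site involves at most $D$ boxes, and each box is involved in at most $D$ sites, for a constant $D$ independent of $m$.

If a set $S$ is entirely closed, then at least $|S|/D$ of its at most $D|S|$ boxes are atypical. By Lemma 11, the hypothesis of Lemma 13 holds for large $m$ with
$$\omega=2^D\big(6e^{-\kappa^2\mu/8}\big)^{1/D},$$
which tends to 0 as $m\to\infty$. The probability that $F(n)>0$, or that $F(j)>W_j$ for some $j$, is at most
$$8\omega+4\sum_j(2\omega)^{W_j+1}\le8\omega+4\sum_{h\ge1}(2e^2\omega)^h.$$
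Choose $m_0$ so that this is at most $\varepsilon$.

Outside this event, the points $x_{j,F(j)}$ form a path of good sites from $c_{j_0}$ to $x$, because $W_{j_0}=0$. If $c_{j_0}$ is occupied in generation $j_0$, then (3) and Lemma 12(i) carry occupation along the path and give $\pi_t(x)\le2\varepsilon+2/q$.

*The path starts at an occupied point.* In the striped game with $c_{j_0}\in H$, this is Lemma 12(ii). Otherwise $j_0=1$. Let $E$ be the event that neither player repeats an action before $T_1$. Until the first repetition both players are fresh, because $K\ge2$. Lemma 9 therefore gives $\mathbb P[E^c]\le2T_1^2/q$. On $E$, every typical box of generation 1 has $Z^1=Z^2=Z^0\ge\mu(1-2\kappa)$, so a good $c_1$ is occupied.

Integrating over $x$, and allowing $2p\varepsilon$ for the states near the boundary, we obtain
$$\pi_t\le(2p+3)\varepsilon+\frac2q+\frac{2T_1^2}q\qquad(t\ge T_1).$$
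For $t<T_1$, the same argument about repetitions gives $\pi_t\le2/q+2T_1^2/q$. Taking $q$ large proves (a) and (b).

For a constant window, $r_j$ is constant. Once $t$ is large, the base points reach $H$ from every $x$, so the event $E$ is not needed. Then $\pi_t\le(2p+3)\varepsilon+2/q\le(2p+4)\varepsilon$ for every prime $q\ge J$. This proves (c). □
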